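# Intrinsic Mean of Isotropic Brownian Distributions on U(n), SO(n) and Sp(n)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Said and Manton proved that the location parameter $g$ of a Brownian distribution on a compact Lie group is its unique extrinsic mean. For the Riemannian distance, they showed that $g$ is a critical point of the mean square distance and left its minimality undecided. Here, $g$ is proved to be the unique global minimum for every isotropic Brownian distribution on $U(n)$, $SO(n)$ and $Sp(n)$, with the metric induced by the Euclidean matrix norm. The result holds for every $n$ and every variance, extends to variance mixtures, and comes with an explicit quadratic lower bound. On $U(n)$, the proof combines the Lee–Yang theorem with a Loewner equation for the expected resolvent at finite $n$. Counterexamples show that the result extends neither to all covariance matrices nor to all compact groups. The extrinsic theorem itself is also extended. On any compact connected Lie group, the continuous symmetric bi-invariant losses whose risk is minimized at $g$ under all inverse invariant Lévy noise are determined exactly.**

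***Index Terms*—Brownian motion, compact Lie group, extrinsic and intrinsic mean, Lee–Yang theorem, Lévy process, Loewner equation.**

## I. Introduction

This paper is concerned with recovering the starting point $g$ of a Brownian process, in a compact Lie group $G$, as the mean of its position $Y$ at a later time. Said and Manton [1, Props. 4 and 9] showed that $g$ is the unique minimum of $h\mapsto\mathbb E[d_E^2(h,Y)]$, where $d_E$ is the Euclidean distance in an injective unitary representation. They obtained the same conclusion for inverse invariant Lévy processes. For the Riemannian distance $d_R$, they showed that $g$ is a critical point, and that the Hessian there is scalar when $G$ is simple and the process is isotropic [1, Sec. IV-C]. The sign of this Hessian, and the position of the global minimum, were left undetermined.

The main result, Proposition 6 in Section V, settles both questions for $U(n)$, $SO(n)$ and $Sp(n)$, with the metric induced by the Euclidean matrix norm. Let $Y$ have an isotropic Brownian distribution with location $g$, or be a variance mixture of such distributions. Then $\mathbb E[Y]=\mu g$ for a scalar $\mu>0$, and

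$$\mathbb E[d_R^2(h,Y)]-\mathbb E[d_R^2(g,Y)]\ \ge\ \frac{\mu^2}{16}\,d_R^2(g,h),\qquad h\in G. \tag{1}$$

Thus $g$ is the unique intrinsic mean, however dispersed the distribution may be.

Section III explains why the method of [1] cannot give (1). Proposition 1 finds all symmetric bi-invariant losses for which the Lévy theorem of [1] holds. These include $d_E^p$ for $0<p\le2$, but never $d_R^2$. Section IV develops a different method, based on the expected resolvent. Most of the work is for $U(n)$, where the problem is reduced to scalar matrices and then solved by a Loewner equation. Section VI gives the two counterexamples.

Known criteria for uniqueness of an intrinsic mean do not yield (1). Those of [2], [3] require support in a small ball. The result of [6] concerns Gibbs distributions at low temperature on simply connected symmetric spaces. The closest results are [4, Thm. 2], on two-point homogeneous spaces, and [5, Thm. 6.2], on symmetric spaces. They identify the mean of a density which is a decreasing function of the distance to a point. This covers uniqueness for the groups of rank one. In higher rank, the heat kernel is in general not a function of distance.

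Several ingredients have precedents. Proposition 2 is of a type familiar for noncolliding diffusions [7]. Neuberger [8] found viscous Burgers equations for the averaged characteristic polynomial and averaged inverse characteristic polynomial. Up to normalization, these averages are the functions $B_t$ and $A_t$ below. Lohmayer, Neuberger and Wettig [9] computed the expected resolvent on $SU(n)$ by a character expansion. They also state, for boundary values, the angular monotonicity proved in Lemma 1. A related unimodality theorem at $n=\infty$ is in [10], and the method of characteristics at $n=\infty$ is used in [11]. The relation of $B_t$ to the Curie–Weiss model is studied in [12], and Lemma 2 is a complex-field correlation inequality in the spirit of [13]. The negative-type arguments of Section III go back to Schoenberg [14]; see also [15].

The Appendix contains the two lemmas used for Proposition 4.

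## II. Mathematical Background

Section II-A fixes notation for distributions and distances. Section II-B recalls the character formulas which will be needed.

### A. Brownian Distributions and Means

Let $G$ be a compact connected Lie group of dimension $d\ge1$, with identity $e$ and an Ad-invariant scalar product on its Lie algebra $\mathfrak g$. Let $X_1,\dots,X_d$ be an orthonormal basis of left invariant vector fields. As in [1], $N_L(g,C)$ is the law at time $1$ of the diffusion started at $g$ with generator $\frac12\sum C_{ij}X_iX_j$. It is called isotropic if $C=tI_d$. In that case it is the law of $gW_t$, where $W$ starts at $e$ and has generator $\frac12\sum X_i^2$. The law of $W_t$ is invariant under conjugation and inversion.

An *intrinsic mean* of $Y$ is a global minimum of $h\mapsto\mathbb E[d_R^2(h,Y)]$. This is stronger than the local notion used in [1].

A *classical group* will mean $U(n)$, $SO(n)$ with $n\ge2$, or $Sp(n)$. These are taken as groups of $v\times v$ unitary matrices, with $v=n$, $n$ and $2n$, respectively. The scalar product is $\operatorname{Re}\operatorname{tr}(X^\dagger X')$ and its norm is written $\|\cdot\|$. The matrix $\sum X_i^2$ is scalar with trace $-d$, so

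$$\mathbb E[W_t]=e^{-td/(2v)}I. \tag{2}$$

The distance $d_R(e,k)$ is the least norm of a logarithm of $k$ in $\mathfrak g$. In a classical group, the angles of the standard maximal torus can be chosen independently in $[-\pi,\pi]$. Therefore

$$d_R^2(e,k)=\sum_{j=1}^v\theta_j^2, \tag{3}$$

where $e^{i\theta_j}$, $|\theta_j|\le\pi$, are the eigenvalues of $k$.

### B. Characters

Let $G$ be classical of rank $m$. Each $k\in G$ is given coordinates $x_1,\dots,x_m$, defined up to order. On $U(m)$, these are its eigenvalues. On the other groups, they are the cosines of its $m$ rotation angles. Define polynomials $\pi_l$ of degree $l$, and numbers $\alpha,\tau$, as follows.

| $G$ | $\pi_l$ | $\alpha$ | $\tau$ |
|---|---|---|---|
| $U(m)$ | $\pi_l(z)=z^l$ | $-(m-1)/2$ | $t$ |
| $SO(2m)$ | $\pi_l(\cos\theta)=\cos l\theta$ | $0$ | $t/2$ |
| $SO(2m+1)$ | $\pi_l(\cos\theta)=\sin((l+\frac12)\theta)/\sin\frac\theta2$ | $1/2$ | $t/2$ |
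| $Sp(m)$ | $\pi_l(\cos\theta)=\sin((l+1)\theta)/\sin\theta$ | $1$ | $t/2$ |

Put $\gamma_l=\exp(-\tau(l+\alpha)^2/2)$. For distinct integers $l_0,\dots,l_{m-1}\ge0$, consider

$$\chi(k)=\frac{\det[\pi_{l_a}(x_j)]}{\det[\pi_a(x_j)]},\qquad 0\le a<m,\quad 1\le j\le m. \tag{4}$$

By Weyl's formula [16], $\chi$ is a multiple of an irreducible character. On $SO(2m)$, it may instead be a multiple of the sum of two characters with the same Casimir eigenvalue. The formula for this eigenvalue gives

$$\mathbb E[\chi(kW_t)]=\frac{\gamma_{l_0}\cdots\gamma_{l_{m-1}}}{\gamma_0\cdots\gamma_{m-1}}\,\chi(k). \tag{5}$$

On $U(m)$ these representations are polynomial, so (5) holds for every complex matrix $k$.

## III. Range of the Extrinsic Theorem

In this section, $G$ is any compact connected Lie group. Its irreducible unitary representations are denoted $U^\delta$, with characters $\chi_\delta$ and dimensions $d_\delta$. A Lévy process $L$ with $L_0=e$ is called inverse invariant if each $L_t$ has the law of $L_t^{-1}$.

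A continuous symmetric bi-invariant loss has the form $\ell(h^{-1}y)$, where $\ell:G\to\mathbb R$ is continuous and invariant under conjugation and inversion. The coefficients $c_\delta=\int\ell\,\overline{\chi_\delta}$, taken with respect to Haar probability, are real.

*Proposition 1:* For such a loss, the following are equivalent.

(i) For every inverse invariant Lévy process $L$ and every $g\in G$, the function $h\mapsto\mathbb E[\ell(h^{-1}gL_1)]$ has a global minimum at $g$.

(ii) $c_\delta\le0$ for every nontrivial $\delta$.

In this case, the global minima are exactly the $h$ with $\ell(h^{-1}g)=\ell(e)$.

*Proof:* Assume (ii). Expanding $\mathbb E[\ell(W_t)]$ in characters and letting $t\downarrow0$ shows that $\sum d_\delta|c_\delta|<\infty$. The character series of $\ell$ therefore converges uniformly. The matrices $\mathbb E[U^\delta(L_t)]$ form a continuous Hermitian semigroup, so $M_\delta=\mathbb E[U^\delta(L_1)]$ is strictly positive definite, as in [1]. For $k\in G$,

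$$\mathbb E[\ell(kL_1)]-\mathbb E[\ell(L_1)]=\frac12\sum_\delta|c_\delta|\,\big\|(I-U^\delta(k))M_\delta^{1/2}\big\|^2. \tag{6}$$

This is nonnegative, and vanishes exactly when $U^\delta(k)=I$ whenever $c_\delta\ne0$. By (6) with $L\equiv e$, that condition is equivalent to $\ell(k)=\ell(e)$.

Conversely, suppose $c_\delta>0$ for some nontrivial $\delta$. Let $L$ be the compound Poisson process with rate $\nu$ and jump density $1+\operatorname{Re}\chi_\delta/d_\delta$. The Fourier transform of this density is $\eta I$ at $\delta$ and at its conjugate, for some $\eta>0$. It vanishes at all other nontrivial representations. Comparing Fourier coefficients gives

$$e^{\nu}\,\mathbb E[\ell(kL_1)-\ell(L_1)]=\ell(k)-\ell(e)-\epsilon\,c_\delta(e^{\nu\eta}-1)(d_\delta-\operatorname{Re}\chi_\delta(k)),$$

where $\epsilon=1$ if $\chi_\delta$ is real and $\epsilon=2$ otherwise. If $U^\delta(k)\ne I$, this is negative for large $\nu$. ■

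Let $U$ be an injective unitary representation with character $\chi_U$, and let $d_E(e,k)=\|I-U(k)\|$. The choice $\ell=d_E^2(e,\cdot)$ recovers the results of [1]. Condition (ii) also holds for $d_E^p$ with $0<p<2$. Indeed, $d_E^p$ is a positive multiple of $\int_0^\infty(1-e^{-ud_E^2})u^{-1-p/2}du$. The function $e^{-ud_E^2}$ is a positive multiple of $\exp(u\chi_U+u\overline{\chi_U})$, which has nonnegative coefficients. In particular, $g$ is the unique extrinsic median.

On the other hand, (ii) always fails for $d_R^2$. If it held, (6) with $L\equiv e$ would embed $(G,d_R)$ isometrically in a Hilbert space, where midpoints are unique. But if $k=\exp X$ has order two and $\|X\|=d_R(e,k)$, then $\exp(X/2)$ and $\exp(-X/2)$ are distinct midpoints of $e$ and $k$. A proof of (1) must therefore use more than positivity of characteristic functions.

## IV. The Expected Resolvent

Throughout this section, $G$ is classical and $t\ge0$. Let $f(z)=1/(z-\xi)$, and define

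$$R_t(x_1,\dots,x_m)=\mathbb E\sum_{j=1}^m f\big(x_j(kW_t)\big). \tag{7}$$

For $SO(n)$ and $Sp(n)$, take $\xi<-1$ and $k\in G$ with coordinates $x_j$. For $U(n)$, take $\xi=-1$ and $k=\operatorname{diag}(x_1,\dots,x_n)$ with $|x_j|<1$. In the latter case, $R_t=\mathbb E\operatorname{tr}(I+kW_t)^{-1}$ is symmetric and holomorphic on the open unit polydisc.

### A. An Interpolation Formula

Let $P_t$ act on series in the $\pi_l$ by $P_t\pi_l=\gamma_l\pi_l$, and put $f_t=P_tf$. Let $\mathcal P$ be the space of polynomials of degree less than $m$. Write $\Pi_x\varphi\in\mathcal P$ for the interpolant of $\varphi$ at $x_1,\dots,x_m$, counted with multiplicity. Finally, put

$$\beta(Q)=(P_t^{-1}Q)(\xi),\qquad Q\in\mathcal P.$$

*Proposition 2:* $R_t(x)=\beta(\Pi_xf_t)$.

*Proof:* By continuity, the $x_j$ may be assumed distinct. Expand $f\pi_a=\sum_lc_{al}\pi_l$. Let $\chi^{a,l}$ be the ratio (4) whose numerator is obtained from its denominator by replacing $\pi_a$ with $\pi_l$. The Leibniz formula for determinants gives

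$$\sum_jf(x_j)=\sum_{a=0}^{m-1}\sum_{l\ge0}c_{al}\,\chi^{a,l}.$$

When evaluated at $kW_t$, this series converges uniformly, because dimensions of representations grow polynomially in $l$. The required geometric decay comes from $\max|x_j|<1$ on $U(n)$, and from the coefficients $c_{al}$ on the other groups.

By (5), taking expectations multiplies $\chi^{a,l}$ by $\gamma_l/\gamma_a$. By Cramer's rule, $\chi^{a,l}(k)$ is the coefficient of $\pi_a$ in $\Pi_x\pi_l$. Hence $R_t(x)$ is the trace of the map

$$Q\mapsto\Pi_xP_t(f\,P_t^{-1}Q),\qquad Q\in\mathcal P.$$

For any $Q\in\mathcal P$, write $fQ=Q(\xi)f+NQ$, where $NQ=(Q-Q(\xi))/(z-\xi)$. The above map becomes

$$Q\mapsto\beta(Q)\,\Pi_xf_t+P_tNP_t^{-1}Q.$$

The first term has trace $\beta(\Pi_xf_t)$. The second lowers degrees and has trace zero. ■

### B. Reduction to Scalar Matrices on U(n)

The Lee–Yang theorem [17] is used in the following form. If $-1\le a_{ij}=a_{ji}\le1$, then the polynomial

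$$\sum_{J}\ \prod_{i\in J}y_i\prod_{i\in J,\ j\notin J}a_{ij},$$

where $J$ runs over all subsets of the index set, has no zero with all $|y_i|<1$. On $U(n)$, the definition of $\beta$ gives

$$\beta\Big(\prod_{i=1}^{n-1}(z-y_i)\Big)=(-1)^{n-1}e^{t(n-1)^2/8}\sum_Je^{-t|J|(n-1-|J|)/2}\prod_{i\in J}y_i. \tag{8}$$

Taking $a_{ij}=e^{-t/2}$ shows that (8) is nonzero when all $|y_i|<1$.

*Proposition 3:* Let $G=U(n)$ and $0<r<1$. The minimum of $\operatorname{Re}R_t$ over the polydisc $\max|x_j|\le r$ is attained at a point of the form $(w,\dots,w)$.

*Proof:* Assume $n\ge2$ and fix $x_3,\dots,x_n$ of modulus at most $r$. Put $Q(z)=\prod_{j\ge3}(z-x_j)$. Write $f_t=Q_0+Q\varphi$, where $Q_0$ is a polynomial of degree less than $n-2$ and $\varphi$ is holomorphic in the unit disc. For $a\ne b$ of modulus at most $r$, the interpolant of $f_t$ at $a,b,x_3,\dots,x_n$ is

$$Q_0(z)+Q(z)\,\frac{\varphi(a)(z-b)-\varphi(b)(z-a)}{a-b}.$$

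The affine function $\lambda(y)=\beta(Q(z)(z-y))$ has no zero in the unit disc, by (8). Thus $\psi(y)=y/(\lambda(0)\lambda(y))$ is a Möbius map which sends $\{|y|\le r\}$ onto a closed disc. It satisfies

$$\psi(a)-\psi(b)=\frac{a-b}{\lambda(a)\lambda(b)}.$$

Define the holomorphic function $\kappa$ by $\kappa\circ\psi=\varphi/\lambda$. Proposition 2 gives

$$R_t(a,b,x_3,\dots,x_n)=\beta(Q_0)+\frac{\kappa(\psi(a))-\kappa(\psi(b))}{\psi(a)-\psi(b)}.$$

Letting $a,b\to y$ gives $R_t(y,y,x_3,\dots,x_n)=\beta(Q_0)+\kappa'(\psi(y))$. Integration along a segment now yields

$$R_t(a,b,x_3,\dots,x_n)=\int_0^1R_t(y_s,y_s,x_3,\dots,x_n)\,ds, \tag{9}$$

where $\psi(y_s)=s\psi(a)+(1-s)\psi(b)$. Since discs are strictly convex, $|y_s|<r$ for $0<s<1$.

Among the minima of $\operatorname{Re}R_t$, choose one with the fewest coordinates of modulus $r$. If two of these coordinates differed, symmetry and (9) would produce a minimum with fewer. They therefore have a common value $w$; if there are none, put $w=0$. As a function of the remaining coordinates, $\operatorname{Re}R_t$ is harmonic and has an interior minimum, so it is constant. These coordinates can then also be set equal to $w$. ■

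### C. A Loewner Equation on U(n)

It remains to study $S_t(w)=R_t(w,\dots,w)=\mathbb E\operatorname{tr}(I+wW_t)^{-1}$.

*Proposition 4:* If $G=U(n)$ and $|w|\le r<1$, then $\operatorname{Re}S_t(w)\ge S_t(r)$.

*Proof:* Let $D=w\,\partial/\partial w$ and define

$$A_t(w)=\sum_{a\ge0}\binom{n+a}{a}e^{-ta(a+n+1)/2}(-w)^a,\qquad B_t(w)=\sum_{b=0}^{n-1}\binom{n-1}{b}e^{-tb(n-1-b)/2}w^b. \tag{10}$$

When all nodes equal $w$, the interpolant $\Pi_xf_t$ is a Taylor polynomial. Its derivative in $w$ is $f_t^{(n)}(w)(z-w)^{n-1}/(n-1)!$. From $f_t(z)=\sum\gamma_l(-z)^l$,

$$f_t^{(n)}(w)=(-1)^n\,n!\,e^{-t(n+1)^2/8}A_t(w).$$

Proposition 2 and (8) then give the factorization

$$DS_t=-n\,e^{-nt/2}\,w\,A_tB_t. \tag{11}$$

The term of index $(a,b)$ in (11) is a constant multiple of $w^je^{-tj(n+a-b)/2}$, where $j=a+b+1$. On this term, $\partial_t$ acts as $-\frac12(n+a-b)D$. Since $S_t(0)=n$, it follows that

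$$\partial_tS_t=\frac n2\,e^{-nt/2}\,w\,(nA_tB_t+B_t\,DA_t-A_t\,DB_t).$$

By Lemmas 1 and 2 in the Appendix, $A_t$ and $B_t$ have no zero in the unit disc. Put

$$p_t=\frac{n+1}2+\frac{DA_t}{A_t},\qquad q_t=\frac{n-1}2-\frac{DB_t}{B_t},\qquad V_t=\frac{p_t+q_t}2. \tag{12}$$

Then $S_t$ solves the Loewner equation

$$\partial_tS_t=-V_t\,DS_t,\qquad S_0(w)=\frac n{1+w}. \tag{13}$$

The function $V_t(w)$ is smooth in $(t,w)$ and real for real $w$. The same two lemmas give

$$\operatorname{Re}V_t(w)\ge V_t(|w|)>0. \tag{14}$$

For $0\le s\le t$, let $y$ solve $\dot y=-yV_{t-s}(y)$ with $y(0)=w$. By (14), $|y|$ does not increase, so the solution exists on this whole interval. By (13), $S_{t-s}(y(s))$ is constant. Hence $S_t(w)=n/(1+y(t))$.

Let $y_*$ be the real solution with $y_*(0)=r$. Again by (14),

$$\frac d{ds}|y|\le-|y|\,V_{t-s}(|y|).$$

The comparison theorem for scalar differential equations gives $|y(t)|\le y_*(t)$. Therefore

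$$\operatorname{Re}S_t(w)\ge\frac n{1+|y(t)|}\ge\frac n{1+y_*(t)}=S_t(r).\qquad■$$

### D. The Groups SO(n) and Sp(n)

Here the nodes are real, and a computation of signs is enough.

*Proposition 5:* If $G=SO(n)$ or $Sp(n)$ and $\xi<-1$, then $R_t$ is nonincreasing in each $x_j\in[-1,1]$.

*Proof:* Proposition 2 and Newton's interpolation formula give

$$\frac{\partial R_t}{\partial x_j}=f_t[x_1,\dots,x_m,x_j]\ \beta\Big(\prod_{i\ne j}(z-x_i)\Big), \tag{15}$$

where the brackets denote a divided difference of order $m$. The $\pi_l$ are Jacobi polynomials, and $P_t$ is a positive multiple of $\exp(\tau\mathcal L_{a,b}/2)$, where

$$\mathcal L_{a,b}=(1-z^2)\partial_z^2+(b-a-(a+b+2)z)\partial_z.$$

The pair $(a,b)$ is $(-\frac12,-\frac12)$, $(\frac12,-\frac12)$ or $(\frac12,\frac12)$, in the order of the table.

Direct differentiation gives $\partial_z\mathcal L_{a,b}=(\mathcal L_{a+1,b+1}-a-b-2)\partial_z$. Jacobi semigroups are diffusion semigroups and preserve positivity. Since $(-1)^mf^{(m)}>0$ on $[-1,1]$, it follows that $(-1)^mf_t^{(m)}\ge0$ there. The first factor of (15), multiplied by $(-1)^m$, is therefore nonnegative.

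For the second factor, put $u=-1-z$. Then

$$-\mathcal L_{a,b}u^l=l(l+a+b+1)u^l+2l(l+b)u^{l-1}.$$

Thus $P_t^{-1}$ preserves polynomials in $u$ with nonnegative coefficients. One such polynomial is $\prod_{i\ne j}(x_i-z)=\prod_{i\ne j}(u+1+x_i)$, and $u>0$ at $z=\xi$. The second factor, multiplied by $(-1)^{m-1}$, is therefore nonnegative. Hence (15) is nonpositive. ■

## V. Estimation of g

Section V-A derives the main result by integrating the inequalities of Section IV. Section V-B applies it to sample means.

### A. Uniqueness of the Intrinsic Mean

*Proposition 6:* Let $G$ be $U(n)$, $SO(n)$ or $Sp(n)$, with the metric of Section II-A. Let $T\ge0$ be a finite random variable independent of $W$, and put $Y=gW_T$ and $\mu=\mathbb E[e^{-Td/(2v)}]$. For all $h\in G$,

$$\mathbb E[d_R^2(h,Y)]-\mathbb E[d_R^2(g,Y)]\ge\frac{\mu^2}{16}\,d_R^2(g,h).$$

In particular, $g$ is the unique intrinsic mean of $N_L(g,tI_d)$ for every $t>0$.

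*Proof:* Put $Z=W_T$ and $k=h^{-1}g$. For $0<r<1$, define

$$\Phi(r)=\mathbb E\operatorname{Re}\operatorname{tr}\big[(I+rkZ)^{-1}-(I+rZ)^{-1}\big].$$

The first step is to show $\Phi(r)\ge0$. By conditioning, it may be assumed that $T=t$. On $U(n)$, conjugation invariance allows $k$ to be taken diagonal, and the claim follows from Propositions 3 and 4. On the other groups, a pair of eigenvalues $e^{\pm i\theta}$ contributes

$$2\operatorname{Re}\frac1{1+re^{i\theta}}=1+\frac{1-r^2}{2r}\cdot\frac1{\cos\theta-\xi},\qquad\xi=-\frac{1+r^2}{2r}<-1,$$

to the trace. The claim follows from Proposition 5, since $e$ has coordinates $(1,\dots,1)$.

For $|\theta|\le\pi$, recall the Fourier series $\theta^2=4\sum_{j\ge1}(-1)^j(\cos j\theta-1)/j^2$. Since $j^{-2}=\int_0^1r^{j-1}\log(1/r)\,dr$, it can be written

$$\theta^2=4\int_0^1\Big[\operatorname{Re}\frac1{1+re^{i\theta}}-\frac1{1+r}\Big]\log(1/r)\,\frac{dr}r.$$

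The integrand is nonnegative. By (3) and Tonelli's theorem,

$$\mathbb E[d_R^2(h,Y)]-\mathbb E[d_R^2(g,Y)]=4\int_0^1\Phi(r)\log(1/r)\,\frac{dr}r. \tag{16}$$

It is now enough to bound $\Phi$ from below for small $r$. Write $k=\exp X$ with $\|X\|=d_R(g,h)$, and put $m_j(s)=\mathbb E\operatorname{Re}\operatorname{tr}[(e^{sX}Z)^j]$. Then

$$\Phi(r)=\sum_{j\ge1}(-r)^j\big(m_j(1)-m_j(0)\big).$$

By (2), (3) and $1-\cos\theta\ge2\theta^2/\pi^2$, the first term is at least $r\mu\|X\|^2/5$.

Each $m_j$ is even, because $Z$ is inverse invariant. Its second derivative is the expected real part of a sum of $j^2$ terms $\operatorname{tr}(XKXK')$, with $K,K'$ unitary. Each term has modulus at most $\|X\|^2$, so $|m_j(1)-m_j(0)|\le j^2\|X\|^2/2$. For $r\le\mu/25$,

$$\frac12\sum_{j\ge2}j^2r^j\le\frac{2r^2}{(1-r)^3}\le\frac52r^2\le\frac{r\mu}{10}.$$

Thus $\Phi(r)\ge r\mu\|X\|^2/10$ in this range. As $\Phi\ge0$ everywhere, (16) is at least

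$$\frac{2\mu}5\|X\|^2\int_0^{\mu/25}\log(1/r)\,dr=\frac{2\mu^2}{125}\Big(1+\log\frac{25}\mu\Big)\|X\|^2\ge\frac{\mu^2}{16}\|X\|^2.\qquad■$$

Taking for $T$ the value of a subordinator, the proposition also applies to subordinated isotropic Brownian processes, which are Lévy processes and may have jumps.

### B. Consistency and Asymptotic Normality

Let $G$ be classical, and let $Y_1,Y_2,\dots$ be independent with law $N_L(g,tI_d)$, where $t>0$. Let $g_N$ be a measurable choice of global minimum of $h\mapsto\sum_{i\le N}d_R^2(h,Y_i)$. Below, $\log$ denotes the logarithm of least norm, which is unique almost everywhere.

*Proposition 7:* Almost surely, $g_N\to g$. The Hessian $H$ of $X\mapsto\mathbb E[d_R^2(ge^X,Y_1)]$ at $0$ satisfies $H\ge(\mu^2/8)I_d$. If $\Sigma$ is the covariance matrix of $\log W_t$, then $\sqrt N\log(g^{-1}g_N)$ converges in law to the centered normal distribution with covariance $4H^{-1}\Sigma H^{-1}$.

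*Proof:* Since $G$ is compact and $d_R^2$ is continuous, the strong law of large numbers holds uniformly in $h$. Consistency follows from Proposition 6. The mean square distance is a convolution with the heat kernel, so it is smooth, and Proposition 6 gives the bound on $H$.

By [18, Thm. 5.23], a consistent minimizer of an empirical loss is asymptotically normal under three conditions. The loss must be Lipschitz in the parameter, with a square-integrable constant. It must be almost surely differentiable at the true parameter. The expected loss must have a second-order expansion there, with nonsingular Hessian $H$. The limiting covariance is then $H^{-1}\Gamma H^{-1}$, where $\Gamma$ is the covariance of the gradient.

Here the loss is uniformly Lipschitz. It is differentiable at $X=0$, with gradient $-2\log(g^{-1}Y_1)$, unless $Y_1$ lies in the cut locus of $g$, which is a null set. All three conditions therefore hold, with $\Gamma=4\Sigma$. ■

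## VI. Two Counterexamples

The extrinsic theorem of [1] holds for every covariance matrix and every group. Neither generalization is possible for the intrinsic mean.

*Proposition 8:* The following hold.

(i) On $U(n)$ with $n\ge2$, there is a strictly positive-definite $C$ such that $e$ is not an intrinsic mean of $N_L(e,C)$.

(ii) There is a flat torus on which $e$ is not an intrinsic mean of $N_L(e,tI_d)$ for any sufficiently large $t$.

*Proof:* For (i), first take $C$ of rank one, in the direction of $\operatorname{diag}(i,-i,0,\dots,0)$. Then $Y=\operatorname{diag}(e^{i\theta},e^{-i\theta},1,\dots,1)$, with $\theta$ Gaussian. As its variance increases, $\mathbb E[d_R^2(e,Y)]\to2\pi^2/3$. Let $h$ be the real rotation through $\pi/2$ in the first two coordinates. The eigenvalues of $h^{-1}Y$ are $i,-i,1,\dots,1$, so $d_R^2(h,Y)=\pi^2/2$. For large variance, $h$ thus has strictly smaller cost than $e$. This persists when a small multiple of $I_d$ is added to $C$, since $N_L(e,C)$ is weakly continuous in $C$.

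For (ii), take the quotient of $\mathbb R\times\mathbb R^m$ by the lattice generated by $2\mathbb Z\times\mathbb Z^m$ and $(1,\frac12,\dots,\frac12)$. The dual lattice consists of the vectors $(l_0/2,l_1,\dots,l_m)$, where the $l_j$ are integers with even sum. Its only shortest nonzero vectors are $\pm(1,0,\dots,0)$. As $t\to\infty$, Fourier expansion gives

$$\mathbb E[d_R^2((x,y),W_t)]=c_0+2c\,e^{-2\pi^2t}\cos2\pi x+o(e^{-2\pi^2t}),$$

where $c$ is the Haar average of $d_R^2(e,(x,y))\cos2\pi x$. It is enough to obtain $c>0$, for then $(\frac12,0)$ has smaller cost than $e$.

The average can be taken over $|x|\le1$, $|y_j|\le\frac12$. With $\sigma=\sum_j(\frac14-|y_j|)$,

$$d_R^2(e,(x,y))=|y|^2+\min\{x^2,(1-|x|)^2+\sigma\}.$$

Subtracting $|y|^2+\min\{0,\sigma\}$ does not change $c$. The remainder lies in $[0,1]$. It equals $x^2$ if $\sigma>1$, and $(1-|x|)^2$ if $\sigma<-1$. By the central limit theorem, the probability of $|\sigma|\le1$ tends to zero as $m\to\infty$. Hence $c\to\int_0^1x^2\cos2\pi x\,dx=1/(2\pi^2)$, and $c>0$ for large $m$. ■

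## VII. Conclusion

For isotropic Brownian distributions on $U(n)$, $SO(n)$ and $Sp(n)$, with their standard metrics, the location parameter has been shown to be the unique intrinsic mean at every variance. The intrinsic and extrinsic means therefore coincide, and the sample intrinsic mean is consistent and asymptotically normal. On a general compact connected Lie group, the continuous symmetric bi-invariant losses which are valid for all inverse invariant Lévy noise have been characterized.

The intrinsic problem is not solved here for $SU(n)$ with $n\ge3$, for general spin groups, or for the exceptional groups. The proof relies on (3), which writes the squared distance as the trace of a function of the matrix, and this formula already fails on $SU(3)$. It also remains to determine how much anisotropy the conclusion of Proposition 6 tolerates.

## Appendix

Lemmas 1 and 2 establish the properties of the functions (10) and (12) which were used in Proposition 4.

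*Lemma 1:* For $t\ge0$ and $|w|<1$, $A_t(w)\ne0$ and $\operatorname{Re}p_t(w)\ge p_t(|w|)>0$.

*Proof:* Fix $0<\rho<1$ and work on the disc $|w|\le\rho$, where $A_t(w)$ is smooth in $(t,w)$. From (10), $\partial_tA=-\frac12D(D+n+1)A$. Wherever $A\ne0$, this gives

$$\partial_tp=-\tfrac12D^2p-p\,Dp,\qquad p_0(w)=\frac{n+1}2\cdot\frac{1-w}{1+w}. \tag{17}$$

The following observation is used twice. Suppose $\varphi$ is holomorphic and $\operatorname{Re}\varphi$ has a local minimum, relative to the disc, at a boundary point $w_0$. In polar coordinates, $D=r\partial_r=-i\partial_\theta$ on holomorphic functions. Hence $D\varphi(w_0)$ is real and nonpositive, and $\operatorname{Re}D^2\varphi(w_0)\le0$. If $\operatorname{Re}p(w_0)\ge0$, then

$$\operatorname{Re}\big(-\tfrac12D^2\varphi-p\,D\varphi\big)(w_0)\ge0. \tag{18}$$

Let $[0,t^*)$ be the maximal interval on which $A_t\ne0$ and $\operatorname{Re}p_t>0$ throughout the disc. Clearly $t^*>0$. For $t_1<t^*$ and $\varepsilon>0$, consider the minimum of $\operatorname{Re}p_t(w)+\varepsilon t$ over $t\le t_1$ and $|w|\le\rho$. If it were attained at a positive time, harmonicity would allow it to be taken at a boundary point. By (17) and (18), the time derivative there would be at least $\varepsilon$, which is impossible. Letting $\varepsilon\to0$ gives $\operatorname{Re}p_t\ge\min\operatorname{Re}p_0>0$ for $t<t^*$.

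Suppose $t^*<\infty$. For $t<t^*$, positivity of $\operatorname{Re}p_t$ means that $|w|^{(n+1)/2}|A_t(w)|$ is nondecreasing along rays. By continuity, this also holds at $t^*$. Since $A_{t^*}(0)=1$, the function $A_{t^*}$ has no zero on the disc. The lower bound on $\operatorname{Re}p_t$ then holds at $t^*$ as well, contradicting maximality. Thus $t^*=\infty$.

Next, let $\varphi=iDp=\partial_\theta p$. Differentiating (17) gives

$$\partial_t\varphi=-\tfrac12D^2\varphi-p\,D\varphi+i\varphi^2. \tag{19}$$

Since $p_t$ has real coefficients, $\operatorname{Re}\varphi$ vanishes on the real diameter. At time zero,

$$\operatorname{Re}\varphi=(n+1)\frac{(1-|w|^2)\operatorname{Im}w}{|1+w|^4},$$

which is nonnegative on the upper half of the disc. Fix $t_1$, and choose $K>2\max|\varphi|$, the maximum being over $t\le t_1$ and $|w|\le\rho$. Suppose $e^{-Kt}\operatorname{Re}\varphi$ has a negative minimum over $t\le t_1$ and the closed upper half disc. It is attained at a positive time and, by harmonicity, at a point of the open semicircle. At that point, (18) and (19) give

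$$0\ge\partial_t\operatorname{Re}\varphi-K\operatorname{Re}\varphi\ge-(K+2\operatorname{Im}\varphi)\operatorname{Re}\varphi>0.$$

This contradiction shows that $\operatorname{Re}p_t(re^{i\theta})$ is nondecreasing for $\theta\in[0,\pi]$. It is also even in $\theta$, so its minimum is at $\theta=0$. Since $\rho$ was arbitrary, the lemma follows. ■

*Lemma 2:* For $t\ge0$ and $|w|<1$, $B_t(w)\ne0$ and $\operatorname{Re}q_t(w)\ge q_t(|w|)\ge0$.

*Proof:* Fix $t$, and write $B^{(s)},q^{(s)}$ for these functions when $n-1=s$. The proof is by induction on $s$. For $s=0$, $B^{(0)}=1$ and $q^{(0)}=0$.

Assume the statement for $s$, and put $\Psi(u)=e^{-su/2}B^{(s)}(e^u)$. By symmetry of the coefficients, $\Psi$ is a positive combination of functions $\cosh(cu)$ with $c$ real. For real $x$, $\Psi(x)$ is therefore positive and nondecreasing in $|x|$. For fixed real $\theta$, the ratio

$$\Omega(x)=|\Psi(x+i\theta)|/\Psi(x)$$

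is continuous and even. For $x<0$, the induction hypothesis gives

$$(\log\Omega)'(x)=q^{(s)}(e^x)-\operatorname{Re}q^{(s)}(e^{x+i\theta})\le0.$$

Hence $\Omega$ is also nondecreasing in $|x|$.

Put $B_-(w)=B^{(s)}(e^{-t/2}w)$ and $B_+(w)=e^{-ts/2}B^{(s)}(e^{t/2}w)$. Pascal's rule and $b\binom{s+1}b=(s+1)\binom s{b-1}$ give

$$B^{(s+1)}=B_-+wB_+,\qquad DB^{(s+1)}=(s+1)\,wB_+.$$

The function $B_-$ has no zero in the unit disc. With $\zeta=B_+/B_-$,

$$B^{(s+1)}=(1+w\zeta)B_-,\qquad q^{(s+1)}=\frac{s+1}2\cdot\frac{1-w\zeta}{1+w\zeta}. \tag{20}$$

For $w=e^u$, with $u=x+i\theta$ and $x<0$, one has $\zeta(w)=\Psi(u+t/2)/\Psi(u-t/2)$. Since $|x+t/2|\le|x-t/2|$, the monotonicity of $\Omega$ and $\Psi$ yields

$$|\zeta(w)|\le\zeta(|w|)\le1.$$

By (20), $B^{(s+1)}(w)\ne0$. The inequality for $q^{(s+1)}$ follows from (20) and $\operatorname{Re}\frac{1-z}{1+z}\ge\frac{1-|z|}{1+|z|}$ for $|z|<1$. The case $w=0$ is immediate. ■
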